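\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fin}{\hfill$\Box$\par\medskip}

\begin{document}

\title{{\bf Optimal control for Young differential equations:\\ a short proof of existence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the two existence theorems of Mazliak and Nourdin on the optimal control of a scalar equation driven by a H\"older function of index $\beta>1/2$, under their regularity assumptions on the coefficients. When the control acts on the drift only and takes values in a compact set, a continuous integral cost has a relaxed minimizer, and relaxation does not change the optimal value. When the control acts on both coefficients, a continuous cost has a minimizer in any set of controls that is bounded in $\cC^\mu$, $1-\beta<\mu\le\beta$, and closed under uniform convergence. In both cases, existence, uniqueness and stability of the state come from one estimate and one elementary doubling lemma. The only result on irregular integration that we quote is Young's inequality.
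\end{abstract}

\section{Introduction}

The paths of a fractional Brownian motion with Hurst parameter larger than $1/2$ are H\"older continuous of some index $\beta>1/2$. With this example in mind, Mazliak and Nourdin \cite{MN} studied the deterministic scalar equation
\begin{equation}\label{intro}
x^u_t=x_0+\int_0^t\sigma(r,x^u_r,u_r)\,dg_r+\int_0^t b(r,x^u_r,u_r)\,dr,\quad t\in[0,T],
\end{equation}
where $g$ is $\beta$-H\"older, the first integral is a Young integral and $u$ is a control. Their question was the following.

\medskip
\noindent{\bf Problem}: does a given cost $J$ attain its infimum on a given set of controls?
\medskip

Once the controls form a compact set, the work consists in solving (\ref{intro}) and showing that the solution depends continuously on the control. The literature offers two main ways of doing so.
\begin{enumerate}
\item One can remove the term in $dg$ by means of the flow of $\sigma$, following Doss \cite{Doss} and Sussmann \cite{Sus}. This is done in \cite{MN} when $\sigma$ is not controlled; see \cite{DFG} for rough drivers. It requires estimates on the derivatives of the flow and a change of variables formula.
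\item One can look directly for a fixed point. The usual proofs paste together contractions on short intervals \cite[Chapter 8]{FH}, use exponentially weighted norms \cite{NR}, or combine Schauder's theorem with a Gronwall lemma \cite{CDH}. Lyons and Yang \cite{LY} avoid pasting by proving that the differences of Picard iterates decay factorially. For controlled $\sigma$, the authors of \cite{MN} refer to an adaptation of \cite{Ruz} for existence and uniqueness, and prove continuity with fractional derivatives as in \cite{HN}.
\end{enumerate}
Among recent works, \cite{CHT} obtains optimal relaxed controls for drivers of index larger than $1/3$, and \cite{BNP} proves stability of Young equations in Banach spaces with respect to a parameter path of index larger than $1/2$.

We stay in the setting of \cite{MN} and shorten the second route. Young's inequality bounds the $\beta$-H\"older seminorm of an integral by a seminorm of lower index of its integrand. Lemma \ref{doubling}, whose proof takes three lines, turns such a gain of regularity into a bound on all of $[0,T]$. It applies to any finite family of paths, with a constant independent of their number. For this reason, a single estimate on the Picard map gives boundedness of the iterates, their convergence, uniqueness and stability. No flow, fractional derivative, weighted norm, local solution or fixed point theorem is needed, and the same argument serves in both cases of \cite{MN}. In each of them $\sigma$ has bounded derivatives, of order one in time and up to order two in the other variables.
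\begin{enumerate}
\item Suppose that $\sigma$ is not controlled, and that $b$ is bounded, Lipschitz in the state and continuous in the control, which takes values in a compact set. Then the state depends continuously on the relaxed control, a continuous integral cost has a relaxed minimizer, and the relaxed and ordinary infima agree (Theorem \ref{relaxed}, Corollary \ref{optimal}, Proposition \ref{nogap}). These are Theorem 2, Corollary 1 and Proposition 4 of \cite{MN}.
\item Suppose that $\sigma$ is controlled and $b$ is Lipschitz. Then a continuous cost has a minimizer in any nonempty set that is bounded in $\cC^\mu$, $1-\beta<\mu\le\beta$, and uniformly closed (Theorems \ref{state} and \ref{second}). This is Theorem 4 of \cite{MN}. Closedness is not written there, but the statement fails without it.
\end{enumerate}

The simplification lies in the arrangement of the proof, and its ingredients have precedents. The use of two H\"older indices is standard \cite[Chapter 8]{FH}. Lemma \ref{doubling} is a reduced form of the Gronwall lemmas of \cite[Lemma 3.3]{CDH} and \cite{DGHT}. Estimates like (\ref{key}), whose constant involves only one of the two paths, occur in \cite{HN,MN}. Multiplying the differences of Picard iterates by a geometric factor is a device from the proof of Lyons' universal limit theorem \cite{LCL}.

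Section 2 contains the whole analysis of the equation. Sections 3 and 4 draw the conclusions in the first and second cases.

\section{Young integrals and Picard iterations}

Throughout, $T>0$, $x_0\in\R$ and $\beta\in(1/2,1)$ are fixed. For $f:[0,T]\to\R$ and $\lambda\in(0,1]$, put
$$
|f|_{0,t,\lambda}=\sup_{0\le s<r\le t}\frac{|f_r-f_s|}{(r-s)^\lambda},\qquad |f|_{0,0,\lambda}=0,\qquad |f|_\lambda=|f|_{0,T,\lambda}.
$$
We write $\cC^0$ for the continuous functions on $[0,T]$, with the uniform norm $|\cdot|_\infty$. For $0<\lambda<1$, $\cC^\lambda$ is the Banach space with norm $|f|_{\infty,\lambda}=|f|_\infty+|f|_\lambda$. If $0<\nu<\lambda\le1$ and $s\le t$, then
\begin{align}
|f|_{0,t,\nu}&\le |f|_{0,s,\nu}+(t-s)^{\lambda-\nu}|f|_{0,t,\lambda},\label{cut}\\
|f|_\nu&\le (2|f|_\infty)^{1-\nu/\lambda}\,|f|_\lambda^{\nu/\lambda}.\label{interp}
\end{align}
For (\ref{cut}), cut an increment of $f$ at time $s$. For (\ref{interp}), write its absolute value $d$ as $d^{1-\nu/\lambda}d^{\nu/\lambda}$.

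Fix $g\in\cC^\beta$. By $\int_s^t f\,dg$ we mean the limit of the sums $\sum_i f_{t_i}(g_{t_{i+1}}-g_{t_i})$ as the mesh of the partition $(t_i)$ of $[s,t]$ tends to zero. The $p$-variation $V_p(f;s,t)$ is the supremum of $(\sum_i|f_{t_{i+1}}-f_{t_i}|^p)^{1/p}$ over these partitions. Young's theorem (\cite{Young}; see also \cite[Theorem 6.8]{FV}) states that if $f$ is continuous with finite $p$-variation, where $p\ge1$ and $1/p+\beta>1$, then the integral exists and
\begin{equation}\label{young}
\Big|\int_s^t f\,dg-f_s(g_t-g_s)\Big|\le c_{p,\beta}\,V_p(f;s,t)\,|g|_\beta\,(t-s)^\beta .
\end{equation}
Note that $V_{1/\nu}(f;0,t)\le T^\nu|f|_{0,t,\nu}$. Hence, for $f\in\cC^\nu$ with $\nu>1-\beta$ and for $h$ bounded and Borel,
\begin{equation}\label{gain}
\Big|\int_0^\cdot f\,dg+\int_0^\cdot h\,dr\Big|_{0,t,\beta}\le K\Big(|f_0|+|f|_{0,t,\nu}+\sup_{[0,t]}|h|\Big),\quad t\in[0,T],
\end{equation}
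where $K$ depends only on $\nu,\beta,T$ and $|g|_\beta$.

Once a control is chosen, each of our equations takes the form
\begin{equation}\label{eq}
x=\Phi(x),\qquad \Phi(x)_t=x_0+\int_0^t S(r,x_r)\,dg_r+\int_0^t B(r,x_r)\,dr .
\end{equation}
We assume that $S$ has a derivative $S'$ in its second variable, that $B$ is Borel with $B(\cdot,x_0)$ bounded, and that for some $\nu\in(1-\beta,\beta)$ and $L>0$,
\begin{equation}\tag{H}
\begin{aligned}
|S(t,x)-S(s,y)|+|S'(t,x)-S'(s,y)|&\le L\big(|t-s|^\nu+|x-y|\big),\\
|B(t,x)-B(t,y)|&\le L|x-y|
\end{aligned}
\end{equation}
for all $s,t\in[0,T]$ and $x,y\in\R$. Let $E$ be the set of paths in $\cC^\beta$ that start at $x_0$. By (\ref{gain}), $\Phi$ maps $E$ into $E$.

\begin{thm}\label{main}
Under these assumptions, equation (\ref{eq}) has exactly one solution $x$ in $E$. For every $y\in E$,
\begin{equation}\label{residual}
|x-y|_\beta\le k\,|\Phi(y)-y|_\beta,
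\end{equation}
where $k$ depends only on $|y|_\nu$ and on $L,\nu,\beta,T,|g|_\beta$.
\end{thm}

The proof rests on the following lemma.

\begin{lemma}\label{doubling}
Let $A\ge0$ and $C>0$, and define $\delta>0$ by $C\delta^{\beta-\nu}=1/2$. If $z^0,\dots,z^N\in\cC^\beta$ satisfy
\begin{equation}\label{hyp}
\max_n|z^n|_{0,t,\beta}\le A+C\max_n|z^n|_{0,t,\nu}\quad\mbox{for all }t\in[0,T],
\end{equation}
then $\max_n|z^n|_\beta\le 2^{\lceil T/\delta\rceil}A$.
\end{lemma}
{\bf Proof of Lemma \ref{doubling}}. Let $M(t)<\infty$ be the right-hand side of (\ref{hyp}). For $s\le t\le s+\delta$, (\ref{cut}) and (\ref{hyp}) give $M(t)\le M(s)+\frac12M(t)$, that is, $M(t)\le2M(s)$. Since $M(0)=A$, we get $M(T)\le2^{\lceil T/\delta\rceil}A$.
\fin

\noindent{\bf Proof of Theorem \ref{main}}.
{\it The estimate}. For any $x,y\in E$, put $z=x-y$ and $f_r=S(r,x_r)-S(r,y_r)$. Then $f_0=0$ and, for $s<r\le t$,
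$$
f_r-f_s=S(r,y_r+z_r)-S(r,y_r+z_s)+\int_0^{z_s}\big[S'(r,y_r+w)-S'(s,y_s+w)\big]\,dw .
$$
Thus $|f_r-f_s|\le L|z_r-z_s|+L|z_s|(1+|y|_\nu)(r-s)^\nu$. Moreover $|B(s,x_s)-B(s,y_s)|\le L|z_s|$ and $|z_s|\le T^\nu|z|_{0,t,\nu}$. With $c=KL(1+2T^\nu)$, inequality (\ref{gain}) yields
\begin{equation}\label{key}
|\Phi(x)-\Phi(y)|_{0,t,\beta}\le c\,(1+|y|_\nu)\,|x-y|_{0,t,\nu},\quad t\in[0,T].
\end{equation}

{\it Stability and uniqueness}. If $x=\Phi(x)$, then (\ref{key}) gives
$$
|x-y|_{0,t,\beta}\le|\Phi(y)-y|_\beta+c\,(1+|y|_\nu)\,|x-y|_{0,t,\nu}.
$$
Lemma \ref{doubling}, applied to the single path $x-y$, proves (\ref{residual}). If $y$ is also a solution, it follows that $y=x$.

{\it Existence}. Let $x^0\equiv x_0$, $x^{n+1}=\Phi(x^n)$ and $A=|x^1|_\beta$. Taking $y=x^0$ in (\ref{key}), we find
$$
|x^{n+1}|_{0,t,\beta}\le A+c\,|x^n|_{0,t,\nu}.
$$
Lemma \ref{doubling} therefore applies to $x^0,\dots,x^N$ for every $N$. So $\sup_n|x^n|_\beta$ is finite, and so is $c'=c\,(1+\sup_n|x^n|_\nu)$. Now put $z^n=2^n(x^{n+1}-x^n)$. Then $|z^0|_\beta=A$ and, by (\ref{key}),
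$$
|z^{n+1}|_{0,t,\beta}\le 2c'\,|z^n|_{0,t,\nu}.
$$
Applied to $z^0,\dots,z^N$, the lemma shows that $|x^{n+1}-x^n|_\beta=O(2^{-n})$. Hence $x^n$ converges in $\cC^\beta$ to some $x\in E$. By (\ref{key}), $\Phi(x^n)\to\Phi(x)$, so $x=\Phi(x)$.
\fin

Uniqueness is stated in \cite{MN} among all continuous paths. If the integrand of a solution is required to be H\"older of index larger than $1-\beta$, as in the definition of the integral given there, then (\ref{gain}) already places the solution in $E$. The next lemma is needed only to cover the wider reading in which the Riemann sums are merely assumed to converge. Its proof begins with the classical Saks--Henstock argument.

\begin{lemma}\label{continuous}
If $x\in\cC^0$ is such that the integrals in (\ref{eq}) exist and $x=\Phi(x)$, then $x\in E$.
\end{lemma}
{\bf Proof of Lemma \ref{continuous}}. Put $f_r=S(r,x_r)$ and $I_t=\int_0^tf\,dg$, so that $x-I$ is Lipschitz. Choose $\eta>0$ such that all Riemann sums over $[0,T]$ of mesh at most $\eta$ are within $1$ of $I_T$. Take finitely many non-overlapping intervals $[s_i,t_i]$ of length at most $\eta$, and set $e_i=I_{t_i}-I_{s_i}-f_{s_i}(g_{t_i}-g_{s_i})$. Partitioning the gaps more and more finely produces Riemann sums that tend to $I_T-\sum e_i$, so $|\sum e_i|\le1$. Applying this to the positive and the negative $e_i$ separately gives $\sum|e_i|\le2$. By Minkowski's inequality,
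$$
\Big(\sum_i|I_{t_i}-I_{s_i}|^{1/\beta}\Big)^\beta\le2+|f|_\infty|g|_\beta T^\beta .
$$
A partition has at most $T/\eta$ intervals longer than $\eta$, and $I$ is bounded. Hence $I$ and $x$ have finite $1/\beta$-variation. By (H), $f$ has finite $1/\nu$-variation, and (\ref{young}) gives $I\in\cC^\beta$.
\fin

\section{First case: a control in the drift only}

In this section, $\sigma:[0,T]\times\R\to\R$ is of class ${\rm C}^{1,2}$, with $\partial_t\sigma$, $\partial_x\sigma$ and $\partial_x^2\sigma$ bounded by a constant $L_0$. The drift $b:[0,T]\times\R\times\R^m\to\R$ is Borel, bounded, and Lipschitz in $x$ uniformly in the other variables.

The function $S=\sigma$ satisfies (H) with $\nu=1/2$. Only the time regularity of $\partial_x\sigma$ needs checking. Since $\partial_x\sigma(t,x)$ is within $L_0h/2$ of $(\sigma(t,x+h)-\sigma(t,x))/h$, the choice $h=|t-s|^{1/2}$ gives
\begin{equation}\label{landau}
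|\partial_x\sigma(t,x)-\partial_x\sigma(s,x)|\le L_0h+2L_0|t-s|/h=3L_0|t-s|^{1/2}.
\end{equation}

\begin{thm}\label{ordinary}
Let $u:[0,T]\to\R^m$ be measurable. Exactly one $x^u\in\cC^0$ satisfies
$$
x^u_t=x_0+\int_0^t\sigma(r,x^u_r)\,dg_r+\int_0^tb(r,x^u_r,u_r)\,dr,\quad t\in[0,T],
$$
and it belongs to $\cC^\beta$.
\end{thm}
{\bf Proof of Theorem \ref{ordinary}}. Take a Borel version of $u$, and apply Theorem \ref{main} and Lemma \ref{continuous} with $B(r,x)=b(r,x,u_r)$.
\fin

For the rest of the section, the controls take values in a nonempty compact set $U\subset\R^m$, and $b(r,x,a)$ is continuous in $a\in U$. (Continuity of $b$ is also used in the proof of \cite[Theorem 2]{MN}.)

\begin{definition}
The set $\cV$ of relaxed controls consists of the positive measures $q$ on $[0,T]\times U$ whose first marginal is Lebesgue measure. We write $q(dr,da)=q_r(da)\,dr$. The subset $\cV^0$ of ordinary controls consists of the measures $\delta_{u_r}(da)\,dr$ with $u:[0,T]\to U$ measurable.
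\end{definition}

We give $\cV$ the vague topology. It is compact and metrizable, being a closed set of measures of mass $T$ on a compact metric space.

Recall also that $q\mapsto\int\varphi\,dq$ is continuous on $\cV$ whenever $\varphi(r,a)$ is bounded, Borel, and continuous in $a$. Indeed, $\varphi$ can be approximated in $L^1([0,T];{\rm C}(U))$ by jointly continuous functions $\psi$, and $|\int(\varphi-\psi)\,dq|\le\int_0^T\sup_a|\varphi-\psi|(r,a)\,dr$ for all $q\in\cV$.

\begin{thm}\label{relaxed}
For each $q\in\cV$, exactly one $x^q\in\cC^0$ satisfies
$$
x^q_t=x_0+\int_0^t\sigma(r,x^q_r)\,dg_r+\int_0^t\!\!\int_Ub(r,x^q_r,a)\,q_r(da)\,dr,\quad t\in[0,T].
$$
The map $q\mapsto x^q$ is continuous from $\cV$ to $\cC^\beta$, hence also to $\cC^0$.
\end{thm}
{\bf Proof of Theorem \ref{relaxed}}. Let $\Phi^q$ be the map (\ref{eq}) with $S=\sigma$ and $B(r,x)=\int_Ub(r,x,a)\,q_r(da)$. Condition (H) holds with $L$ independent of $q$, so Theorem \ref{main} and Lemma \ref{continuous} give existence and uniqueness.

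Let $q^n\to q$ and $y=x^q$. By (\ref{residual}), $|x^{q^n}-y|_\beta\le k|w^n|_\beta$, where $k$ does not depend on $n$ and
$$
w^n_t=\Phi^{q^n}(y)_t-y_t=\int{\bf 1}_{[0,t]}(r)\,b(r,y_r,a)\,(q^n-q)(dr,da).
$$
The functions $w^n$ tend to zero pointwise. They are all $2\sup|b|$-Lipschitz, so the convergence is uniform, and (\ref{interp}) with the indices $\beta<1$ gives $|w^n|_\beta\to0$.
\fin

Given a continuous function $\ell:[0,T]\times\R\times U\to\R$, define the cost
$$
J(q)=\int_0^T\!\!\int_U\ell(r,x^q_r,a)\,q_r(da)\,dr .
$$

\begin{corollary}\label{optimal}
The cost $J$ is continuous on $\cV$ and attains its infimum there.
\end{corollary}
{\bf Proof of Corollary \ref{optimal}}. If $q^n\to q$, then
$$
|J(q^n)-J(q)|\le T\sup_{r,a}|\ell(r,x^{q^n}_r,a)-\ell(r,x^q_r,a)|+\Big|\int\ell(r,x^q_r,a)\,(q^n-q)(dr,da)\Big| .
$$
The first term tends to zero by Theorem \ref{relaxed} and the uniform continuity of $\ell$ on compact sets. The second does so by vague convergence. Thus $J$ is continuous on the compact set $\cV$.
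\fin

It remains to compare relaxed and ordinary controls. The density of $\cV^0$ in $\cV$ is the classical chattering lemma \cite{GH}, which can be proved in one step.

\begin{prop}\label{nogap}
We have $\min_{\cV}J=\inf_{\cV^0}J$.
\end{prop}
{\bf Proof of Proposition \ref{nogap}}. Every Borel probability measure on $U$ is the image of the uniform law on an interval under a Borel map (the quantile function if $m=1$; see \cite[Lemma 3.22]{Kal} in general). Given $q\in\cV$, divide $[0,T]$ into $n$ intervals of equal length. On each such interval $I$, let $u^n:I\to U$ send Lebesgue measure to $q(I\times\cdot)$, and put $q^n=\delta_{u^n_r}(da)\,dr$. Then $q^n$ and $q$ give the same integral to every bounded Borel function that does not depend on $r$ within each $I$. Hence, for continuous $\varphi$,
$$
\Big|\int\varphi\,dq^n-\int\varphi\,dq\Big|\le2T\sup_{|r-s|\le T/n,\ a\in U}|\varphi(r,a)-\varphi(s,a)|\longrightarrow0 .
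$$
So $q^n\to q$, and $J(q^n)\to J(q)$ by Corollary \ref{optimal}.
\fin

\section{Second case: a control in both coefficients}

Now $\sigma:[0,T]\times\R^2\to\R$ is of class ${\rm C}^{1,2,2}$, with its time derivative and its first and second derivatives in $(x,u)$ bounded. The drift $b:[0,T]\times\R^2\to\R$ is Lipschitz. We fix $\mu\in(1-\beta,\beta]$.

\begin{thm}\label{state}
For each $u\in\cC^\mu$, equation (\ref{intro}) has exactly one solution $x^u\in\cC^0$, and $x^u\in\cC^\beta\subset\cC^\mu$. If $(u^n)$ is bounded in $\cC^\mu$ and tends to $u$ uniformly, then $x^{u^n}\to x^u$ in $\cC^\beta$. In particular, $u\mapsto x^u$ is continuous from $\cC^\mu$ to $\cC^\mu$.
\end{thm}
{\bf Proof of Theorem \ref{state}}. Choose $\nu$ with $1-\beta<\nu<\min(\mu,1/2)$. Let $\Phi^u$ be the map (\ref{eq}) with $S(r,x)=\sigma(r,x,u_r)$ and $B(r,x)=b(r,x,u_r)$. Inequality (\ref{landau}) holds for each fixed value of the control variable. So (H) is satisfied, with the same $L$ for all $u$ in a bounded subset of $\cC^\mu$. Theorem \ref{main} and Lemma \ref{continuous} give the first assertion.

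For the second, put $y=x^u$. Then $\Phi^{u^n}(y)-y=\int_0^\cdot f^n\,dg+\int_0^\cdot h^n\,dr$, where
$$
f^n_r=\sigma(r,y_r,u^n_r)-\sigma(r,y_r,u_r),\qquad h^n_r=b(r,y_r,u^n_r)-b(r,y_r,u_r).
$$
Since $\sigma$ and $b$ are Lipschitz, $f^n$ and $h^n$ tend to zero uniformly, and $(f^n)$ is bounded in $\cC^\mu$. Hence $|f^n|_\nu\to0$ by (\ref{interp}). It follows from (\ref{gain}) that $|\Phi^{u^n}(y)-y|_\beta\to0$, and from (\ref{residual}) that $|x^{u^n}-y|_\beta\to0$.
\fin

\begin{thm}\label{second}
Let $\cU$ be a nonempty bounded subset of $\cC^\mu$, closed under uniform convergence, and let $0<\mu'<\mu$. Then $\{(u,x^u):u\in\cU\}$ is compact in $\cC^{\mu'}\times\cC^\beta$. Every cost $J:\cU\to\R$ that is continuous for $|\cdot|_{\infty,\mu'}$ attains its infimum.
\end{thm}
{\bf Proof of Theorem \ref{second}}. By the Arzel\`a--Ascoli theorem, any sequence in $\cU$ has a subsequence converging uniformly to an element of $\cU$. Along it, the controls converge in $\cC^{\mu'}$ by (\ref{interp}), and the states converge in $\cC^\beta$ by Theorem \ref{state}. For the last assertion, apply this to a minimizing sequence.
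\fin

If $\cU$ is only bounded, applying the theorem to its uniform closure gives the relative compactness stated in \cite[Lemma 2]{MN}. A minimizer in $\cU$ itself need not exist: take the constant controls with values in $(0,1)$ and $J(u)=\int_0^Tu_r\,dr$.

Finally, Theorem \ref{state} shows that Theorem \ref{second} applies to the integral cost
$$
J(u)=\int_0^T\ell(r,x^u_r,u_r)\,dr
$$
whenever $\ell$ is continuous. It also applies when $\ell$ is Borel and Lipschitz in $(x,u)$ uniformly in $r$, with $\ell(\cdot,0,0)$ integrable.

\end{document}
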